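\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bx}{\mathbf x}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
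\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Predicting the limit of relaxed projection methods:\\
the Douglas--Rachford algorithm is the only exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Relaxed projection methods for an affine subspace and a polyhedron produce a
least-squares solution, but the convergence theory does not say which one.
We prove a sharp dichotomy on how well this solution can be predicted from the
data. For every method in the usual three-parameter family except the
Douglas--Rachford algorithm, the limit can be computed to relative accuracy
$\rho$ in time polynomial in the input length and $1/\rho$. For the
Douglas--Rachford algorithm, Fej\'er monotonicity gives $\rho=1$, and this is
the exact threshold: reaching any fixed $\rho<1$ is $\PSPACE$-complete, even
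for Spingarn's method for linear inequalities.
\end{abstract}

\section{Introduction}

In this paper $X=\RR^d$ carries the Euclidean inner product
$\innp{\cdot,\cdot}$ and norm $\norm{\cdot}$, and
\begin{equation}
\boxed{\text{$A$ is an affine subspace of $X$ and $B$ is a nonempty polyhedron in $X$.}}
\end{equation}
The two sets may be disjoint. Since $B-A$ is closed, the gap vector and the
nonempty set of best approximation solutions are\footnote{$P_C$, $d_C$ and
$N_C$ are the projector, the distance function and the normal cone operator of
a closed convex set $C$. We set $P_C^\lambda:=(1-\lambda)\Id+\lambda P_C$ and
$R_C:=2P_C-\Id$.}
\[
g:=P_{B-A}0\qquad\text{and}\qquad E:=A\cap(B-g).
\]
Fix rational numbers $\lambda,\mu\in\left]0,2\right]$ and
$\alpha\in\left]0,1\right]$, with $\alpha<1$ if $\max\{\lambda,\mu\}=2$. The
associated \emph{relaxed projection method} (see, e.g., \cite{FG17}) is
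\begin{equation}\label{e:T}
\boxed{x_{n+1}:=Tx_n,\qquad T:=(1-\alpha)\Id+\alpha P_B^\mu P_A^\lambda .}
\end{equation}
The choice $\alpha=\lambda=\mu=1$ gives alternating projections, and
$(\alpha,\lambda,\mu)=(\frac12,2,2\beta)$ gives Luke's RAAR method
\cite{Luk08}. When $\lambda=\mu=2$ we obtain the Douglas--Rachford algorithm
(DRA) \cite{LM79}, whose classical form has $\alpha=\frac12$. In each case the
\emph{shadow sequence} $(P_Ax_n)_{n\in\NN}$ converges to a point $\bar a\in E$.

For the classical DRA and disjoint sets, this convergence is due to Bauschke,
Dao and Moursi \cite{BDM16}. They built on \cite{BCL04} and extended Spingarn's
theorem on least-squares solutions of linear inequalities \cite{Spi87}. Their
result was later proved for two arbitrary closed convex sets with attained gap
\cite{BM17}; see \cite{CLT26} for recent work on more than two sets. These
theorems leave the limit unidentified. If $B$ is affine as well, then
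$\bar a=P_Ex_0$ (see \cite{BBNPW14} and \cite{BM16}), but this formula fails
already for a halfplane.\footnote{If $A=\RR\times\{0\}$,
$B=\{(\xi,\eta):\eta\ge\xi\}$ and $x_0=(1,0)$, then the classical DRA stops at
$x_4=(-\frac14,0)$, whereas $P_Ex_0=(0,0)$.}
To measure how much can be known about $\bar a$, we consider the following
problem, in which $A$, $B$ and $x_0$ are given by rational data and $\rho>0$:
\begin{equation}\label{e:P}
\boxed{\text{find $p\in\mathbb Q^d$ such that }\norm{p-\bar a}\le\rho D,
\quad\text{where } D:=d_E(x_0)+\norm{g}.}
\end{equation}
The accuracy $\rho$ is unaffected by rescaling the data. Running \eqref{e:T}
is not an efficient solution, because the number of iterations needed can be
exponential in the input length.

\emph{Our aim is to determine the complexity of \eqref{e:P} for every method
\eqref{e:T} and every fixed accuracy $\rho$.} If $(\lambda,\mu)\ne(2,2)$, there
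is a fully polynomial-time approximation scheme (Theorem~\ref{t:easy}). For
the DRA, the point $P_Ex_0$ achieves $\rho=1$, and every $\rho<1$ is
$\PSPACE$-complete\footnote{That is, the problem can be solved in polynomial
space, and any oracle for it allows us to decide the truth of quantified
Boolean formulas (QBFs) in polynomial time.} (Theorem~\ref{t:DR}). Thus, unless
$\mathsf P=\PSPACE$, no efficient procedure can shrink the ball supplied by
Fej\'er monotonicity even by one percent. The hard instances belong to
Spingarn's original setting. As a consequence, the limit of his method has no
variational characterization by an efficiently computable function, convex or
not, unless the polynomial hierarchy collapses (Corollary~\ref{c:var}).

The closest earlier results are of two kinds. Baillon, Combettes and Cominetti
\cite{BCC12} showed that the cycles of periodic projections have no variational
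characterization. Their theorem concerns the set of all possible limits, which
here is the explicit polyhedron $E$. On the other hand, $\PSPACE$-hardness is
known for the solutions selected by the simplex method \cite{FS15} and by the
Lemke--Howson method \cite{GPS13}, and for the trajectories of online gradient
descent \cite{CRW19}. The obstacle in our setting is that $T$ is nonexpansive,
so that small differences between states are never amplified. By
Theorem~\ref{t:easy}, hardness for the other methods \eqref{e:T} can only occur
at relative accuracies below every inverse polynomial, unless
$\mathsf P=\PSPACE$. For the DRA we must make the answer to a hard problem
govern almost the whole displacement of the orbit.

\section{Main results}

We write $\poly$ for a quantity bounded by a polynomial in the input length.
The polynomial may depend on $\alpha,\lambda,\mu$ and on any other parameter
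declared fixed. Rational convex quadratic programs can be solved exactly in
polynomial time \cite{KTK80}. Hence $g$ and $P_Ex_0$ are computable in
polynomial time. If $D=0$, then $\bar a=x_0$; we exclude this case, so that
$2^{-\poly}\le D\le2^{\poly}$.

By a translation we make $A$ a linear subspace, and we set $Q:=P_{A^\perp}$.
Then $g$ is the element of least norm of the convex set $Q(B)$, and
\begin{equation}\label{e:F}
F:=\Id-T=\alpha\big(\lambda Q+\mu(\Id-P_B)(\Id-\lambda Q)\big).
\end{equation}
The operator $T$ is averaged \cite[Chapter~4]{BC17}: there is $c>0$, depending
only on $\alpha,\lambda,\mu$, such that
\begin{equation}\label{e:av}
(\forall x,y\in X)\qquad \norm{Tx-Ty}^2\le\norm{x-y}^2-c\norm{Fx-Fy}^2 .
\end{equation}
Both halves of the dichotomy rest on the next lemma, which compares a step of
$T$ with a step whose displacement is evaluated at another point.

\begin{lemma}\label{l:key}
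Let $x,p,y\in X$. Then
$\norm{Tx-(p-Fy)}^2\le\norm{x-p}^2+c^{-1}\norm{p-y}^2$.
\end{lemma}
\begin{proof}
Put $r:=Fx-Fy$. By \eqref{e:av}, $2\innp{x-y,r}\ge(1+c)\norm r^2$. Hence
$\norm{x-p-r}^2\le\norm{x-p}^2-c\norm r^2+2\innp{p-y,r}
\le\norm{x-p}^2+c^{-1}\norm{p-y}^2$.
\end{proof}

\begin{fact}[see \cite{Bre73}, \cite{Kob75}, \cite{BL78} and the survey \cite{PS10}]
\label{f:mon}
Let $\cM$ be maximally monotone on a Euclidean space, let $\cM p_0\ne\varnothing$,
and let $V$ be the least norm of an element of $\cM p_0$. For $\gamma>0$ set
$J_\gamma:=(\Id+\gamma\cM)^{-1}$ and $p_i:=J_\gamma^ip_0$. Then:
\begin{enumerate}
\item\label{f:step} $\norm{p_{i+1}-p_i}\le\gamma V$, and
$\norm{p_i-J_{\gamma'}^{i'}p_0}\le V\sqrt{(i\gamma-i'\gamma')^2+i\gamma^2+i'\gamma'^2}$.
\item\label{f:flow} There is a unique Lipschitz curve $\zeta$ on
$\left[0,\infty\right[$ with $\zeta(0)=p_0$ and $-\dot\zeta\in\cM\zeta$ a.e.
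It satisfies $\norm{\dot\zeta}\le V$ a.e.\ and
$\norm{p_i-\zeta(t)}\le V\sqrt{(i\gamma-t)^2+i\gamma^2}$. The distances from
$p_i$ and from $\zeta(t)$ to any zero of $\cM$ are nonincreasing.
\item\label{f:grad} If $\cM=\nabla\phi$, where $\phi$ is convex and has a
minimizer $e$, then $\norm{p_i-p_{i-1}}\le\norm{p_0-e}/i$ and
$2\gamma\sum_{i\ge1}(\phi(p_i)-\phi(e))\le\norm{p_0-e}^2$.
\end{enumerate}
\end{fact}

We also need Robinson's error bound \cite{Rob81} with control on the constant.

\begin{lemma}\label{l:eb}
Suppose that $X$ is covered by polyhedra on each of which $G\colon X\to X$ is
affine, and that each polyhedron and each affine map has a rational description
of length $\poly$. Then there is $\Gamma=2^{\poly}$ such that
$\norm{Gx}\le1/\Gamma$ implies $d_{G^{-1}(0)}(x)\le\Gamma\norm{Gx}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be a piece containing $x$. The minimum of $\norm{G\cdot}_\infty$ over
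$\Pi$ is the value of a linear program of length $\poly$. It is therefore
either $0$ or at least $2^{-\poly}$, and for suitable $\Gamma$ it must be $0$.
Now apply Hoffman's bound to the system $y\in\Pi$, $Gy=0$. Its constant is at
most $2^{\poly}$ (see \cite[Chapter~10]{Sch86}).
\end{proof}

The projector onto $B$, for any rational inner product of length $\poly$, has
such pieces. They are indexed by the linearly independent sets of active
constraints.

\begin{theorem}[approximation scheme when $(\lambda,\mu)\ne(2,2)$]\label{t:easy}
Suppose that $(\lambda,\mu)\ne(2,2)$. Then the shadow sequence converges to a
point $\bar a\in E$, and problem \eqref{e:P} can be solved in time polynomial
in the input length and $1/\rho$.
\end{theorem}
\begin{proof}
The letter $C$ stands for constants depending only on $\alpha,\lambda,\mu$.

\emph{Step 1: a potential.} Set $\gamma:=\alpha\mu$ and
$\kappa:=\mu(\frac1\lambda+\frac1\mu-1)>0$. For $a\in A$ define
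\[
\phi(a):=\min_{b\in B}\Big(\tfrac12\norm{a-P_Ab}^2+\tfrac1{2\kappa}\norm{Qb}^2\Big).
\]
This is half the squared distance to $B$ in an equivalent Euclidean norm. Hence
$\phi$ is convex and differentiable on $A$, the minimizer $b(a)$ is
$C$-Lipschitz in $a$, and $\nabla\phi(a)=a-P_Ab(a)$. Moreover,
$\min\phi=\norm g^2/(2\kappa)$ is attained exactly on $E$. Put
\[
\chi(a):=\tfrac{\mu}{\lambda\kappa}Qb(a)\qquad\text{and}\qquad
\bar\chi:=\tfrac{\mu}{\lambda\kappa}g.
\]
Since $\norm{Qb-g}^2\le\norm{Qb}^2-\norm g^2$ for $b\in B$, we have
\begin{equation}\label{e:chi}
\norm{\chi(a)-\bar\chi}^2\le C(\phi(a)-\min\phi).
\end{equation}
Optimality of $b(a)$ means that $\nu:=\nabla\phi(a)-\kappa^{-1}Qb(a)$ lies in
$N_B(b(a))$. Also
$(\Id-\lambda Q)(a+\chi(a))=a+(1-\kappa^{-1})Qb(a)=b(a)+\nu$. Thus
\eqref{e:F} gives
\begin{equation}\label{e:slave}
F(a+\chi(a))=\alpha(\lambda\chi(a)+\mu\nu)=\gamma\nabla\phi(a).
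\end{equation}
In particular, $\bar x:=P_Ex_0+\bar\chi$ is a fixed point of $T$ with
$\norm{x_0-\bar x}\le CD$. Hence $(x_n)_{n\in\NN}$ converges to a fixed point.

\emph{Step 2: damping in $A^\perp$.} Let $x,y\in X$, put $q:=Q(x-y)$, and let
$r$ be the difference of the values of $(\Id-P_B)(\Id-\lambda Q)$ at $x$ and
$y$. Firm nonexpansiveness of $\Id-P_B$ yields
$\innp{x-y,r}\ge\norm r^2+\lambda\innp{q,r}\ge-\lambda^2\norm q^2/4$. Therefore
\begin{equation}\label{e:damp}
\innp{x-y,Fx-Fy}\ge\alpha\lambda\big(1-\tfrac{\lambda\mu}4\big)\norm{Q(x-y)}^2,
\end{equation}
and the constant is positive. Take $y=P_Ax+\chi(P_Ax)$. Then $x-y\in A^\perp$
and $Fy\in A$, so \eqref{e:damp} gives $\norm{x-y}\le C\norm{Fx}$. Since $F$ is
$2$-Lipschitz, \eqref{e:slave} now implies
\begin{equation}\label{e:near}
\norm{x-P_Ax-\chi(P_Ax)}+\norm{\nabla\phi(P_Ax)}\le C\norm{Fx}.
\end{equation}
It follows that $\bar a\in E$. By \eqref{e:av}, $\sum_n\norm{Fx_n}^2\le CD^2$,
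and the terms of this series are nonincreasing. Summing the identity
$2\innp{x_n-\bar x,Fx_n}=\norm{x_n-\bar x}^2-\norm{x_{n+1}-\bar x}^2+\norm{Fx_n}^2$
and using \eqref{e:damp}, we get
\begin{equation}\label{e:sum}
\sum_n\norm{Qx_n-\bar\chi}^2\le CD^2,\qquad\text{and also}\qquad
\norm{Fx_m}\le CD/\sqrt m\quad(m\ge1).
\end{equation}

\emph{Step 3: comparison with a proximal sequence.} Fix $m\ge1$. Use the
notation of Fact~\ref{f:mon} for $\cM=\nabla\phi$ on $A$ and $p_0:=P_Ax_m$.
Note that $d_E(p_0)\le CD$. Put $v_i:=p_{i-1}-p_i=\gamma\nabla\phi(p_i)$ and
$\varepsilon_i:=x_{m+i}-p_i-\chi(p_i)$. By \eqref{e:near}, \eqref{e:sum} and
Fact~\ref{f:mon},
\begin{equation}\label{e:v}
\norm{\varepsilon_0}\le\frac{CD}{\sqrt m},\qquad
\norm{v_i}\le CD\min\Big\{\frac1{\sqrt m},\frac1i\Big\},\qquad
\sum_i\norm{v_i}^2\le\frac{CD^2}{\sqrt m}.
\end{equation}
Furthermore, $\sum_i\norm{Q\varepsilon_i}^2\le CD^2$ by \eqref{e:chi},
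\eqref{e:sum} and Fact~\ref{f:mon}\ref{f:grad}. Apply Lemma~\ref{l:key} with
$x=x_{m+i}$, $p=p_i+\chi(p_i)$ and $y=p_{i+1}+\chi(p_{i+1})$. As $Fy=v_{i+1}$,
we obtain
\[
\norm{\varepsilon_{i+1}+\chi(p_{i+1})-\chi(p_i)}^2
\le\norm{\varepsilon_i}^2+C\norm{v_{i+1}}^2.
\]
The map $\chi$ is $C$-Lipschitz and takes its values in $A^\perp$. Hence
\[
\norm{\varepsilon_{i+1}}^2\le\norm{\varepsilon_i}^2+C\norm{v_{i+1}}^2
+C\norm{Q\varepsilon_{i+1}}\norm{v_{i+1}}.
\]
Summation and the Cauchy--Schwarz inequality give
$\norm{\varepsilon_i}^2\le CD^2m^{-1/4}$ for all $i$. Consequently,
\begin{equation}\label{e:track}
(\forall i\in\NN)\qquad\norm{P_Ax_{m+i}-p_i}\le CDm^{-1/8}.
\end{equation}

\emph{Step 4: doubling the step size.} Let $r\ge1$ be an integer. By
Fact~\ref{f:mon}\ref{f:step}, applied with the initial point $p_{rm}$, and by
\eqref{e:v},
\[
\norm{p_{2rm}-J_{r\gamma}^mp_{rm}}\le r\sqrt{2m}\,\norm{v_{rm}}\le CD/\sqrt m.
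\]
Resolvents are nonexpansive, so the point
$p:=J^m_{2^{L-1}\gamma}\cdots J^m_{2\gamma}J^m_\gamma p_m$ satisfies
$\norm{p-p_{2^Lm}}\le CDL/\sqrt m$. By \eqref{e:v} and Lemma~\ref{l:eb}, applied
to $\nabla\phi\circ P_A$, we can choose $L=\poly$, independently of $m$, so that
$d_E(p_{2^Lm})\le D/m$. All later $p_i$ then lie within $2D/m$ of $p_{2^Lm}$.
Together with \eqref{e:track}, this gives
\[
\norm{p-\bar a}\le CD\big(m^{-1/8}+Lm^{-1/2}\big).
\]
This is at most $\rho D/2$ for some $m=O(1+\rho^{-8}+L^2\rho^{-2})$. Computing
$p$ takes $m$ evaluations of $T$ and $(L+1)m$ evaluations of resolvents, each of
which is a convex quadratic program. We extend the resolvents to $X$ by
composing with $P_A$ and round after every evaluation. All the maps are
nonexpansive, so rounding errors at most add up, and polynomially many digits
keep their total below $\rho D/2$.
\end{proof}

For $\lambda=\mu=2$ the damping in \eqref{e:damp} disappears, and the answer
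changes completely.

\begin{theorem}[sharp threshold for the DRA]\label{t:DR}
Suppose that $\lambda=\mu=2$. Then:
\begin{enumerate}
\item\label{t:DR1} The shadow sequence converges to a point $\bar a\in E$ with
$\norm{\bar a-P_Ex_0}\le d_E(x_0)$. Hence \eqref{e:P} can be solved in
polynomial time for $\rho\ge1$.
\item\label{t:DR2} For every fixed $\rho\in\left]0,1\right[$, problem
\eqref{e:P} is $\PSPACE$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:DR1}: For $\alpha=\frac12$ this follows from \cite{BDM16}; we need a
quantitative form. Here
\begin{equation}\label{e:FDR}
F=2\alpha(P_A-P_BR_A).
\end{equation}
Let $Z:=\{z\in X:P_BR_Az=P_Az+g\}$, the zero set of $F+2\alpha g$. Then
$E\subseteq Z$ and $P_A(Z)=E$. Since $g\in A^\perp$ and $-g\in N_B(e+g)$ for
$e\in E$, we have $Z+\RR_+g\subseteq Z$. Thus $T^nz=z+2\alpha ng$ for $z\in Z$,
and so
\begin{equation}\label{e:fejer}
(\forall z\in Z)(\forall n\ge m)\qquad\norm{P_Ax_n-P_Az}\le\norm{x_m-z}.
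\end{equation}
Applying \eqref{e:av} to the orbits of $x_0$ and $P_Ex_0$ gives
$c\sum_n\norm{Fx_n+2\alpha g}^2\le D^2$. Let $\Gamma$ be the constant of
Lemma~\ref{l:eb} for $F+2\alpha g$, and let $N\ge\Gamma^2D^2/c$. Then
$d_Z(x_m)\le\Gamma D/\sqrt{cN}$ for some $m<N$. By \eqref{e:fejer}, all $P_Ax_n$
with $n\ge N$ lie within this distance of a single point of $E$. Hence the
shadows converge to some $\bar a\in E$, and
\begin{equation}\label{e:rate}
\norm{P_Ax_N-\bar a}\le2\Gamma D/\sqrt{cN}.
\end{equation}
The stated bound is \eqref{e:fejer} with $m=0$ and $z=P_Ex_0$.

\ref{t:DR2}: By \eqref{e:rate} it suffices to perform $2^{\poly}$ iterations.
Rounding errors at most add up, so this can be done in polynomial space.
Hardness is Theorem~\ref{t:Spi} below.
\end{proof}

\section{Spingarn's method}

From now on $\lambda=\mu=2$. Given polyhedra $C_1,\dots,C_M$ in a Euclidean
space $Y$, consider
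\begin{equation}\label{e:prod}
\boxed{\bA:=\{(y,\dots,y):y\in Y\},\qquad\bB:=C_1\times\dots\times C_M,
\qquad\bx_0\in\bA.}
\end{equation}
We give $Y^M$ the norm $(\frac1M\sum_j\norm{y_j}^2)^{1/2}$; the factor $\frac1M$
affects neither the projectors nor problem \eqref{e:P}. The limit of the
shadows corresponds to a minimizer of $\sum_jd_{C_j}^2$. For halfspaces and
$\alpha=\frac12$, iteration \eqref{e:T} is Spingarn's method \cite{Spi87} with
zero initial multipliers (see \cite[Section~3]{BDM16}).

The hardness proof has the following plan. Linear equations make the iterates
rotate almost without loss, and rotations on many time scales run through all
plays of a game that decides a QBF. Suitably weighted auxiliary variables can
follow the slow rotations but not the fast ones. They therefore act as bets on
future moves, which replace the randomness of the game as in \cite{SV01}. If
the formula is false, the bets keep certain inequalities satisfied at almost
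no cost. If it is true, they cannot, and the inequalities turn nearly all of
the rotation into a displacement along one coordinate.

The game is the interactive proof of Shamir \cite{Sha92}, in Shen's version
\cite{She92}.

\begin{lemma}\label{l:game}
Fix $\delta>0$. From a QBF $\Phi$ one can compute in polynomial time a 3-CNF
formula in variables $\sigma_1,\dots,\sigma_n$, and disjoint intervals
$I\subseteq\{1,\dots,n\}$ of length $O(\log|\Phi|)$, called \emph{challenges},
such that:
\begin{enumerate}
\item\label{l:game1} If $\Phi$ is true, there is a random satisfying assignment
$\sigma$ such that, for each challenge $I$, the block $\sigma_I$ is uniformly
distributed given the bits preceding $I$.
\item\label{l:game2} If $\Phi$ is false, there are sets
$\mathcal B_I(\sigma)\subseteq\{0,1\}^I$, depending only on the bits preceding
$I$, such that $\sum_I2^{-|I|}|\mathcal B_I(\sigma)|\le\delta$ for all $\sigma$,
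and every satisfying $\sigma$ has $\sigma_I\in\mathcal B_I(\sigma)$ for some $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
The protocol of \cite{She92} works over any finite field and has $r=\poly$
rounds. In each round the prover sends a univariate polynomial of degree at
most $d=\poly$, and the verifier replies with a uniformly random field element.
Acceptance is a polynomial-time function of the transcript. Each round has a
correct polynomial, determined by the earlier replies. If $\Phi$ is true, the
correct polynomials are always accepted. If $\Phi$ is false, every accepted
transcript has a round in which the polynomial sent is incorrect but agrees
with the correct one at the reply.

Use a field of size $2^l$, where $l\ge1$ is least with $2^l\ge rd/\delta$. Let
$\sigma$ be the transcript in binary, followed by the gate values of a circuit
that decides acceptance. The clauses state that the gates are evaluated
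correctly and that the circuit accepts. The challenges are the replies. Let
$\mathcal B_I$ consist of the at most $d$ points of agreement if the polynomial
just sent is incorrect, and let it be empty otherwise.
\end{proof}

The next lemma is an application of derandomized squaring \cite{RV05}. We write
$\avg$ for the arithmetic mean.

\begin{lemma}\label{l:bias}
Fix $\delta\in\left]0,\frac12\right]$. For all large $n$ one can compute, in
time polynomial in $n$, a multiset $\mathcal D$ in $\ZZ^n$ such that
$U(\theta):=\avg_{d\in\mathcal D}e^{2\mathrm i\innp{d,\theta}}$ satisfies
$|U(\theta)|\le\delta$ whenever some coordinate of $\theta\in\RR^n$ is farther
than $\delta/n$ from $\pi\ZZ$.
\end{lemma}
\begin{proof}
Start with $0$ and the $n$ unit vectors. For the $\theta$ in question,
$1-|U|\ge2(1-\cos(\delta/n))/(n+1)$. By \cite{Alo21}, on any sufficiently large
number of vertices one can construct in polynomial time a regular graph, of
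degree depending only on $\delta$, whose nontrivial normalized eigenvalues have
modulus at most $\delta/4$. Place such a graph on $\mathcal D$, and replace
$\mathcal D$ by the sums $d+d'$ over its directed edges. The new mean $U'$
satisfies
\[
|U'|\le|U|^2+\tfrac\delta4(1-|U|^2).
\]
Thus $1-|U'|\ge(1+\frac\delta2)(1-|U|)$ if $|U|\ge\delta$, and $|U'|\le\delta$
otherwise. So $O(\log n)$ replacements suffice, and each multiplies
$|\mathcal D|$ by a constant.
\end{proof}

We now convert the game into a convex function. The construction combines
low-degree extensions \cite{BFLS91} with the local marginals of linear
programming decoding \cite{FWK05}. For $\theta\in\RR^n$, let
$[\theta]\in\{0,1\}^n$ have $j$th bit $0$ if $\cos\theta_j\ge0$, and $1$
otherwise.

\begin{lemma}\label{l:static}
Fix an integer $K\ge1$ and a rational $\delta\in\left]0,\frac12\right]$. From
QBFs $\Phi_1,\dots,\Phi_K$ one can compute in polynomial time integers $n$ and
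$b$, a perfect square $m$, vectors $\nu_1,\dots,\nu_m\in\ZZ^n$, and for each $k$
a list of rational linear forms in
$(z,q)=(z,q_0,\dots,q_n)\in\RR^m\times(\RR^b)^{n+1}$, with the following
properties. Let $\Psi_k$ be the maximum of the $k$th list, and put
\[
\xi(\theta):=m^{-1/2}\big(\cos\innp{\nu_l,\theta}\big)_{1\le l\le m}.
\]
\begin{enumerate}
\item\label{l:st1} There is a map
$\bar q_k\colon\{0,1\}^n\to([-1,1]^b)^{n+1}$, whose $j$th block depends only on
the first $j$ bits, such that for all $\theta\in\RR^n$
\[
\Psi_k\big(\xi(\theta),\bar q_k([\theta])\big)\le
\begin{cases}1+\delta,&\text{if $\Phi_k$ is true;}\\
\delta,&\text{if $\Phi_k$ is false.}\end{cases}
\]
\item\label{l:st2} If $\Phi_k$ is true, there are a random
$\sigma\in\{0,1\}^n$ and functions $\beta_0,\dots,\beta_n$ of $\sigma$, with
values in $[-1,1]^b$, such that $\EE[\beta_j\mid\sigma_1,\dots,\sigma_j]=0$ and,
for every outcome and all $(z,q)$,
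\[
\Psi_k(z,q)\ge\innp{\xi(\pi\sigma),z}+\sum_{j=0}^n\innp{\beta_j,q_j}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
It is enough to prove \ref{l:st1} with $3\delta$ in place of $\delta$. Apply
Lemma~\ref{l:game} to each $\Phi_k$. Append unused variables so that $n$ is the
same for all $k$, exceeds the input length, and exceeds any required constant.
A \emph{window} is a challenge or the set of variables of a clause; windows
that arise in different ways are kept distinct.

\emph{Step 1: an encoding.} Take a field $\FF$ of characteristic $2$ with
$\log^2n\le|\FF|<2\log^2n$, and a subset $H$ of size
$\lceil\sqrt{\log n}\rceil$. For every window $I$ of every formula and every
$x\in\FF$, choose a distinct point $v(I,x)\in H^t$. This is possible with
$t=O(\log n/\log\log n)$. Then $|\FF|^t$ and $|\FF|^{|H|}$ are $\poly$, and for
large $n$
\begin{equation}\label{e:small}
(t|H|+|I|)/|\FF|\le\delta\qquad\text{for every window }I.
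\end{equation}
For $\sigma\in\{0,1\}^n$ let $f_\sigma\colon\FF^t\to\FF$ be the polynomial, of
degree less than $|H|$ in each variable, that satisfies
\begin{equation}\label{e:win}
f_\sigma(v(I,x))=\sum_{l=1}^{|I|}\sigma_{i_l}x^{l-1}
\qquad\text{for } I=\{i_1<i_2<\cdots\}
\end{equation}
and vanishes on the rest of $H^t$. The map $\sigma\mapsto f_\sigma$ is linear
over $\FF_2$. Hence for every $v\in\FF^t$ and every additive character
$\psi\colon\FF\to\{\pm1\}$, we can compute $c_{v,\psi}\in\{0,1\}^n$ with
$\psi(f_\sigma(v))=(-1)^{\innp{c_{v,\psi},\sigma}}$. Let the $\nu_l$ be the
vectors $c_{v,\psi}+2d$, indexed by the triples $(v,\psi,d)$ with $d$ in the
multiset $\mathcal D$ of Lemma~\ref{l:bias}. Repeating $\mathcal D$ polynomially
often makes their number $m$ a square.

\emph{Step 2: local distributions.} Fix $k$. We use three kinds of
\emph{regions}, each with a finite set of \emph{states}:
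\begin{itemize}
\item the points of $\FF^t$, whose states are the elements of $\FF$;
\item the axis-parallel lines of $\FF^t$, whose states are the polynomials of
degree less than $|H|$ on the line;
\item the windows $I$ of $\Phi_k$, whose states are all of $\{0,1\}^I$ for a
challenge, and the satisfying assignments for a clause.
\end{itemize}
A state of a line determines a value at each of its points. A state of a window
determines a value at each $v(I,x)$, by the formula in \eqref{e:win}.

Let $\Sigma$ be the simplex of families $w=(w_\varrho)$ of nonnegative measures,
one on the states of each region $\varrho$, whose masses add up to the number
of regions. Call $w$ \emph{consistent} if, whenever a line or a window $\varrho$
determines a value at $v$, the image of $w_\varrho$ under this evaluation is
$w_v$. This is a homogeneous linear system $\mathsf Cw=0$ of size $\poly$. All
regions are linked by these conditions, so in a consistent $w\in\Sigma$ every
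$w_\varrho$ is a probability measure.

Let $w\in\Sigma$ be consistent, let $\sigma\in\{0,1\}^n$, and put
$p_v:=w_v(f_\sigma(v))$. We claim that
\begin{equation}\label{e:agree}
\avg_{v\in\FF^t}p_v\le w_I(\sigma_I)+\delta
\qquad\text{for every window $I$ of $\Phi_k$},
\end{equation}
where $w_I(\sigma_I):=0$ if $\sigma_I$ is not a state. Indeed, two distinct
states of a line $L$ agree at fewer than $|H|$ points. Hence for each $v\in L$,
\[
\avg_{v'\in L}p_{v'}\le w_L(f_\sigma|_L)+|H|/|\FF|\le p_v+|H|/|\FF|.
\]
Using this in the $t$ directions in turn gives
$\avg_{v'\in\FF^t}p_{v'}\le p_v+t|H|/|\FF|$ for every $v$. The same root count
gives $\avg_{x\in\FF}p_{v(I,x)}\le w_I(\sigma_I)+|I|/|\FF|$. Now \eqref{e:agree}
follows from \eqref{e:small}.

\emph{Step 3: correlation with $\xi(\theta)$.} For $w\in\Sigma$ let
$\widehat w\in\RR^m$ have the entry $m^{-1/2}\sum_aw_v(a)\psi(a)$ at
$(v,\psi,d)$. Then
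\[
\innp{\widehat w,\xi(\theta)}=\avg_v\sum_{a\in\FF}w_v(a)
\operatorname{Re}\big(U(\theta)V_{v,a}(\theta)\big),\qquad
V_{v,a}(\theta):=\avg_\psi\psi(a)e^{\mathrm i\innp{c_{v,\psi},\theta}}.
\]
We have $|U|\le1$, $|V_{v,a}|\le1$ and
$V_{v,a}(\pi\sigma)=\mathbf 1_{a=f_\sigma(v)}$. Let $\sigma=[\theta]$. If every
$\theta_j$ is within $\delta/n$ of $\pi\ZZ$, then
$|V_{v,a}(\theta)-V_{v,a}(\pi\sigma)|\le\delta$. Otherwise
$|U(\theta)|\le\delta$. In both cases
\begin{equation}\label{e:maj}
(\forall w\in\Sigma)\qquad\innp{\widehat w,\xi(\theta)}\le
S_\sigma(w):=\avg_v\sum_aw_v(a)\big(\mathbf 1_{a=f_\sigma(v)}+\delta\big).
\end{equation}
For consistent $w$ we have $S_\sigma(w)=\avg_vp_v+\delta$.

\emph{Step 4: the function $\Psi_k$.} For a challenge $I$ put $j(I):=\min I-1$,
and index the first $2^{|I|}$ entries of $q_{j(I)}$ by $\{0,1\}^I$. Here $b$ is
large enough for this and for the vector $\mathsf Cw$, which we pad with zeros.
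Set
\begin{gather*}
\Delta(w,q):=\sum_{\text{challenges }I}\ \sum_{\omega\in\{0,1\}^I}
q_{j(I)}(\omega)\big(2^{-|I|}-w_I(\omega)\big),\\
\Psi_k(z,q):=\max_{w\in\Sigma}
\big(\innp{\widehat w,z}+\Delta(w,q)+W_0\innp{q_n,\mathsf Cw}\big),
\end{gather*}
where the integer $W_0=2^{\poly}$ is chosen below. The required linear forms
are those given by the vertices of $\Sigma$.

\ref{l:st1}: We first define the blocks with $j<n$. If $\Phi_k$ is true, let
them be $0$; then $S_\sigma+\Delta\le1+\delta$ for consistent $w$. If $\Phi_k$
is false, let block $j(I)$ be the indicator vector of $\mathcal B_I(\sigma)$,
and let the others be $0$. Then $\Delta\le\delta-\sum_Iw_I(\mathcal B_I(\sigma))$.
Either $\sigma$ violates a clause, or $\sigma_I\in\mathcal B_I(\sigma)$ for some
challenge. Applying \eqref{e:agree} to the corresponding window gives
$S_\sigma+\Delta\le3\delta$ for consistent $w$.

In either case, Farkas' lemma provides a vector $y$, depending only on $\sigma$,
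such that the same bound holds for $S_\sigma+\Delta+\innp{y,\mathsf Cw}$ on all
of $\Sigma$. (This remains true if no $w\in\Sigma$ is consistent.) The vertices
of $\Sigma$ turn this requirement into a system of linear inequalities for $y$
whose length is $\poly$, uniformly in $\sigma$. So we may take
$\norm y_\infty\le W_0$ for an a priori bound $W_0=2^{\poly}$. Let block $n$ be
$y/W_0$, and use \eqref{e:maj}.

\ref{l:st2}: Take $\sigma$ from Lemma~\ref{l:game}\ref{l:game1}, and let $w$
consist of the point masses at $f_\sigma(v)$, $f_\sigma|_L$ and $\sigma_I$. Then
$\mathsf Cw=0$ and $\widehat w=\xi(\pi\sigma)$. The claim holds with
$\beta_{j(I)}(\omega):=2^{-|I|}-\mathbf 1_{\omega=\sigma_I}$ and all other
entries equal to $0$.
\end{proof}

We turn to the dynamics. A \emph{system} is a list $\ell=(\ell_1,\dots,\ell_M)$
of rational affine functions on $\RR^p$, with gradients $a_j$, each of which
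stands either for an equation $\ell_j(u)=0$ or for an inequality
$\ell_j(u)\le0$. Let $\mathcal Y$ be the set of all $y\in\RR^M$ with $y_j\ge0$
for the inequalities. The operator
\begin{equation}\label{e:AH}
\boxed{\cM(u,y):=\Big(\sum\nolimits_jy_ja_j,\ N_{\mathcal Y}(y)-\ell(u)\Big)}
\end{equation}
is maximally monotone, being the sum of a normal cone operator and an affine
map with skew linear part. We identify $u$ with $(u,0)$; then every solution of
the system is a zero of $\cM$. The \emph{trajectory} from $u_0$ is the curve
$\zeta=(u,y)$ of Fact~\ref{f:mon}\ref{f:flow}, that is, the Arrow--Hurwicz flow
\cite{AHU58}. In the next proof, inequalities drag the trajectory along a
quarter circle in many small steps, a device borrowed from Hundal \cite{Hun04}.

\begin{lemma}\label{l:flow}
Fix $K\ge1$ and $\varepsilon\in\left]0,1\right[$. Let $\Phi_1,\dots,\Phi_K$ be
QBFs of which exactly one, $\Phi_{k^*}$, is true. One can compute in polynomial
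time a system, a rational point $u_0$ and an integer $\tau$ such that:
\begin{enumerate}
\item\label{l:fl1} $0$ and the unit vectors $e_1,\dots,e_K$ solve the system,
and $\norm{u_0}\le1+\varepsilon$.
\item\label{l:fl2} The trajectory from $u_0$ satisfies
$\norm{\zeta(t)-e_{k^*}}\le\varepsilon$ for some $t\in[0,\tau]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $N\ge129/\varepsilon^2$ and apply Lemma~\ref{l:static} with
$\delta:=1/N$. Let $R\le2^{\poly}$ be an integer that bounds $Kb(n+1)$, all
$\norm{\nu_l}_1$, and the $1$-norms of the coefficient vectors of all the linear
forms. Set
\begin{gather*}
\Gamma:=200N^2(RN)^n,\qquad\tau:=\Gamma^{2N},\qquad
\Lambda:=(100RN^2\tau)^4,\qquad W:=2RN\tau\Lambda^n,\\
\kappa_j:=\Lambda^{-(2j+1)/4},\qquad
\theta(t):=(\Lambda t,\dots,\Lambda^nt),\qquad
\omega_l:=\innp{\nu_l,\theta(1)},\qquad\varphi_i:=2\arctan(i/N).
\end{gather*}
The numbers $\Gamma,\tau,\Lambda,W,\kappa_j,\omega_l,\sin\varphi_i,\cos\varphi_i$
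are rational of length $\poly$. Also $\varphi_0=0$, $\varphi_N=\pi/2$ and
$0<\varphi_{i+1}-\varphi_i\le2\delta$.

We write the Euclidean coordinates of the unknown as
\[
u=\big(r,\ z,\ \kappa_0s,\ (\kappa_jq_{k,j})_{1\le k\le K,\,0\le j\le n}\big),
\qquad r\in\RR^K,\ z\in\RR^m,\ s\in\RR,\ q_{k,j}\in\RR^b,
\]
and we put $q_k:=(q_{k,0},\dots,q_{k,n})$. The system consists of
\begin{equation}\label{e:soft}
\omega_lz_l=0\quad(1\le l\le m),\qquad\qquad s\le0,
\end{equation}
and of the following inequalities, \emph{each multiplied by $W$}:
\begin{equation}\label{e:hard}
-s\le0,\qquad\norm{q_k}_\infty\le1,\qquad
\sin\varphi_i\,\Psi_k(z,q_k)-\cos\varphi_i\,r_k\le\delta+\Gamma^{2i}s.
\end{equation}
Here $1\le k\le K$ and $1\le i<N$, and each maximum is written out as a list of
linear inequalities. Let $u_0$ be given by $r=0$, $z=\xi(0)$, $s=1$ and $q=0$.
Then \ref{l:fl1} holds, and hence $\norm{\zeta(t)}\le2$ for all $t$. It remains
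to prove \ref{l:fl2}.

\emph{Step 1: \eqref{e:hard} is almost satisfied.} The point $u_0$ satisfies
\eqref{e:hard}, so only \eqref{e:soft} contributes to the number $V$ of
Fact~\ref{f:mon}. Thus $V\le2R\Lambda^n$. Every inequality of the system obeys
$\ell_j(u(t))\le\dot y_j(t)\le V$ a.e. By continuity, $u(t)$ violates
\eqref{e:hard} by at most $V/W\le\delta/\tau$ at all times. In particular,
$\norm{q_k(t)}_\infty\le2$ and $s(t)\ge-\delta/\tau$. The multiplier $y_s$ of
the inequality $s\le0$ satisfies $\int_0^\tau s\,dt\le y_s(\tau)\le2$.
Therefore
\begin{equation}\label{e:ints}
\int_0^\tau\max\{s(t),0\}\,dt\le3.
\end{equation}

\emph{Step 2: the variables $q_{k,j}$ move slowly.} Let $q$ be an entry of
$q_{k,j}$, let $e$ be the unit vector of the coordinate $\kappa_jq$, and put
$\eta:=\kappa_j\delta/R$. Both $\eta e$ and $-\eta e$ solve the system. So the
functions $\norm{\zeta(t)\pm\eta e}^2$ are nonincreasing, with values in
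$[0,9]$. As in the proof of \cite[Lemma~2.1]{BDM16}, we take their difference,
which is $4\eta\kappa_jq(t)$. This gives
\begin{equation}\label{e:TV}
\int_0^\infty|\dot q(t)|\,dt\le\frac{18}{4\eta\kappa_j}\le5RN\Lambda^{j+1/2}.
\end{equation}

\emph{Step 3: checkpoints.} Let $\Xi(t)$ be the unit vector in the
$(u,y)$-space whose $z$-part is $\xi(\theta(t))=m^{-1/2}(\cos\omega_lt)_l$, whose
multipliers for the equations are $m^{-1/2}(\sin\omega_lt)_l$, and whose other
entries vanish. Put
\[
\gamma_i(t):=\cos\varphi_i\,\Xi(t)+\sin\varphi_i\,e_{k^*},\qquad
\gamma_i^\perp(t):=-\sin\varphi_i\,\Xi(t)+\cos\varphi_i\,e_{k^*}.
\]
We claim that there are times $0=t_0<t_1<\dots<t_{N-1}\le\tau$ with
\begin{equation}\label{e:check}
t_i\le13\Gamma^{2i+1}\qquad\text{and}\qquad
\innp{\zeta(t_i),\gamma_i^\perp(t_i)}\ge-30\delta.
\end{equation}
For $i=0$ the inner product is $0$. For $1\le i<N$, let $J$ be the set of all
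$t'\in\left[2\pi\Gamma^{2i+1},4\pi\Gamma^{2i+1}\right[$ such that the fractional
part of $\Lambda^jt'/(2\pi)$ is less than $1/(RN)$ for $1\le j\le n$. As $RN$
divides $\Lambda$, these conditions restrict $n$ different digits of
$t'/(2\pi)$ in base $\Lambda$. Hence $J$ has measure
$|J|=2\pi\Gamma^{2i+1}(RN)^{-n}=400\pi N^2\Gamma^{2i}$.

Take $\sigma$ and $\beta_j$ from Lemma~\ref{l:static}\ref{l:st2} for $k^*$, and
let $t'$ be uniformly distributed on $J$ and independent of $\sigma$. Define
the random times
\[
t^{(j)}:=t'+\pi\sum_{l=1}^j\sigma_l\Lambda^{-l}\quad(0\le j\le n),
\qquad t:=t^{(n)}.
\]
Then $2\pi\Gamma^{2i+1}\le t\le13\Gamma^{2i+1}$ and
$0\le t-t^{(j)}\le2\pi\Lambda^{-j-1}$. Since $\Lambda$ is even, $\theta_j(t)$ is
within $4\pi/(RN)$ of $\pi\sigma_j$ modulo $2\pi$. Thus $\omega_lt$ is within
$4\pi\delta$ of $\pi\innp{\nu_l,\sigma}$ modulo $2\pi$, and so
$\innp{\zeta(t),\Xi(t)}\le\innp{\xi(\pi\sigma),z(t)}+8\pi\delta$. Combining this
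with Step~1 and Lemma~\ref{l:static}\ref{l:st2}, we find
\begin{equation}\label{e:test}
-\innp{\zeta(t),\gamma_i^\perp(t)}\le(2+8\pi)\delta+\Gamma^{2i}s(t)
-\sin\varphi_i\sum_{j=0}^n\innp{\beta_j,q_{k^*,j}(t)}.
\end{equation}

We take expectations. The density of $t$ is at most $1/|J|$, so \eqref{e:ints}
gives $\EE\,\Gamma^{2i}s(t)\le\delta$. Next, $t^{(j)}$ depends only on
$t',\sigma_1,\dots,\sigma_j$. Hence $\EE\innp{\beta_j,q_{k^*,j}(t^{(j)})}=0$.
For each entry $q$ of $q_{k^*,j}$, conditioning on $\sigma$ and using Fubini's
theorem and \eqref{e:TV} gives
\[
\EE\,|q(t)-q(t^{(j)})|\le\frac{2\pi\Lambda^{-j-1}}{|J|}\int_0^\infty|\dot q|
\le5RN\Lambda^{-1/2}.
\]
There are at most $R$ entries in all, so the expectation of the sum in
\eqref{e:test} has modulus at most $5R^2N\Lambda^{-1/2}\le\delta$. As
$4+8\pi<30$, some outcome $t_i$ of $t$ satisfies \eqref{e:check}.

\emph{Step 4: between checkpoints.} We claim that for $1\le i<N$,
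\begin{equation}\label{e:between}
\norm{\zeta(t_i)-\gamma_i(t_i)}^2\le
\norm{\zeta(t_{i-1})-\gamma_i(t_{i-1})}^2+\delta^2.
\end{equation}
Let $\tilde\gamma(t)$ be obtained from $\gamma_i(t)$ by setting
$s=\bar s:=\Gamma^{-2i-2}$ and $q_k=\cos\varphi_i\,\bar q_k([\theta(t)])$. This
point satisfies \eqref{e:hard}. To see this, consider the last inequality there,
with index $i'$, and use Lemma~\ref{l:static}\ref{l:st1} and the positive
homogeneity of $\Psi_k$. For $k\ne k^*$ the left side is at most $\delta$. For
$k=k^*$ it is at most $\delta+\sin(\varphi_{i'}-\varphi_i)$. The sine is
nonpositive if $i'\le i$, and it is at most $1\le\Gamma^{2i'}\bar s$ if $i'>i$.

Let $e_s$ be the unit vector of the multiplier $y_s$. Between the jumps of
$[\theta(t)]$, formula \eqref{e:AH} now shows that
$-\frac d{dt}\tilde\gamma-\bar se_s\in\cM\tilde\gamma$. By monotonicity,
$\frac d{dt}\norm{\zeta-\tilde\gamma}^2\le2\bar sy_s\le4\bar s$ there. Over
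$[t_{i-1},t_i]$ this contributes at most $52/\Gamma$.

The first $j$ bits of $[\theta(t)]$ change at most $\Lambda^j\tau$ times in
$[0,\tau]$. At each such time, an entry of $q_{k,j}$ increases
$\norm{\zeta-\tilde\gamma}^2$ by at most $9\kappa_j^2$, by Step~1. So all jumps
together contribute at most $9R\tau\Lambda^{-1/2}$.

Finally, $\tilde\gamma-\gamma_i$ is orthogonal to $\gamma_i$ and has norm at most
$2R\Lambda^{-1/4}\le1$. Replacing $\tilde\gamma$ by $\gamma_i$ at both endpoints
therefore costs at most $20R\Lambda^{-1/4}$. The three contributions add up to
less than $\delta^2$, which proves \eqref{e:between}.

\emph{Step 5: conclusion.} Let $0\le i<N$ and $\vartheta:=\varphi_{i+1}-\varphi_i$.
Then $\gamma_{i+1}=\cos\vartheta\,\gamma_i+\sin\vartheta\,\gamma_i^\perp$. At time
$t_i$, \eqref{e:check} gives
\[
\norm{\zeta-\gamma_{i+1}}^2-\norm{\zeta-\gamma_i}^2
=2(1-\cos\vartheta)\innp{\zeta,\gamma_i}-2\sin\vartheta\,\innp{\zeta,\gamma_i^\perp}
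\le2\vartheta^2+60\vartheta\delta\le128\delta^2.
\]
Also $\norm{\zeta(0)-\gamma_0(0)}=\kappa_0\le\delta$ and $\gamma_N\equiv e_{k^*}$.
Adding these estimates and \eqref{e:between}, we conclude that
$\norm{\zeta(t_{N-1})-e_{k^*}}^2\le129N\delta^2\le\varepsilon^2$.
\end{proof}

The last lemma transfers the flow to the algorithm. Inconsistency is useful
here: the drift along the gap vector lets two disjoint halfspaces imitate a
hyperplane exactly.

\begin{lemma}\label{l:transfer}
Fix $\varepsilon\in\left]0,1\right[$. Let a system on $\RR^p$ with $M$ rows be
solved by $0$, let $u_0$ be rational with $\norm{u_0}\le2$, and let $\tau\ge1$
be an integer. One can compute in polynomial time a list of halfspaces in
$Y=\RR^p\times\RR^M$ with the following properties. For $u\in\RR^p$ let
$\mathbf u\in\bA$ have all components equal to $(u,0)$, and consider
\eqref{e:prod} for this list with $\bx_0=\mathbf u_0$. Then:
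\begin{enumerate}
\item\label{l:tr1} $D\le\norm{u_0}+\varepsilon$.
\item\label{l:tr2} The limit $\bar{\mathbf a}$ of the shadows satisfies
$\norm{\bar{\mathbf a}-\be}\le\norm{\zeta(t)-e}+\varepsilon$ for every solution
$e$ of the system and every $t\in[0,\tau]$.
\end{enumerate}
The same can be achieved with hyperplanes and halfspaces that have a common
point.
\end{lemma}
\begin{proof}
Let $S\ge1$ be an integer bound for $\norm{\ell(u_0)}$ and all $\norm{a_j}$, so
that $V\le S$. Let $h>0$ be rational with $2hS\le\varepsilon$.

\emph{Step 1: hyperplanes and halfspaces.} Consider the $2M$ sets
\[
C_j^\pm:=\{(u,v)\in Y:h\ell_j(u)\pm v_j\le0\},
\]
with equality in place of $\le$ if row $j$ is an equation. Every solution $e$ of
the system gives a point $\be\in\bA\cap\bB$. In particular, \ref{l:tr1} holds.
Let $f_1,\dots,f_M$ be the unit vectors of $\RR^M$, and define the linear
isometry
\[
\iota(u,y):=\big((u,\mp\sqrt M\,y_jf_j)\big)_{j,\pm}.
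\]
Put $\gamma:=2\alpha h/\sqrt M$ and $\zeta_i:=J_\gamma^i(u_0,0)$. Fix $i$ and
write $\zeta_{i+1}=(u,y)$. Then
\[
\zeta_i-\zeta_{i+1}=\gamma\Big(\sum\nolimits_jy_ja_j,\ \eta-\ell(u)\Big)
\quad\text{for some }\eta\in N_{\mathcal Y}(y).
\]
By Fact~\ref{f:mon}, $\norm y\le2$ and $\norm{\eta-\ell(u)}\le S$. Define
$\mathbf c$ and $\mathbf n$ by
\[
c_j^\pm:=\big(u,\pm h(\eta_j-\ell_j(u))f_j\big),\qquad
n_j^\pm:=\sqrt M\,y_j(ha_j,\pm f_j).
\]
The function defining $C_j^\pm$ has the value $h\eta_j$ at $c_j^\pm$. Hence
$\mathbf c\in\bB$ and $\mathbf n\in N_\bB(\mathbf c)$. For
$\mathbf y:=R_\bA(\mathbf c+\mathbf n)$, formula \eqref{e:FDR} gives
\[
F\mathbf y=2\alpha(P_\bA\mathbf n-P_{\bA^\perp}\mathbf c)
=\iota(\zeta_i-\zeta_{i+1}).
\]
The vector $\mathbf c+\mathbf n-R_\bA\iota\zeta_{i+1}$ has the components
$h(\sqrt My_ja_j,\pm(\eta_j-\ell_j(u))f_j)$, so its norm is at most $3hS$. Thus
$\norm{\mathbf y-\iota\zeta_i}\le3hS+\gamma S\le5hS$. Lemma~\ref{l:key} with
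$p=\iota\zeta_i$ now yields, by induction,
\[
\norm{\bx_i-\iota\zeta_i}^2\le25\,i\,h^2S^2/c.
\]
For $t\in[0,\tau]$ and $i:=\lfloor t/\gamma\rfloor$,
Fact~\ref{f:mon}\ref{f:flow} then gives
\[
\norm{\bx_i-\iota\zeta(t)}\le5hS\sqrt{\tau/(c\gamma)}+S\sqrt{\gamma^2+\tau\gamma}.
\]
The right side is at most $2^{\poly}\sqrt h$. We choose $h=2^{-\poly}$ so that it
is at most $\varepsilon$. Then \ref{l:tr2} follows from \eqref{e:fejer} with
$z=\be$.

\emph{Step 2: halfspaces only.} List each set twice; this merely duplicates the
components of $\bx_i$. For each hyperplane $C_j^\pm=\{\psi=0\}$, where
$\psi(u,v)=h\ell_j(u)\pm v_j$, replace its two copies by
\[
\{\psi\le-2hS\}\qquad\text{and}\qquad\{\psi\ge2hS\}.
\]
Let $\bB'$ be the new product. Let $\bg$ have the components
$-2hS\nabla\psi/\norm{\nabla\psi}^2$ and $2hS\nabla\psi/\norm{\nabla\psi}^2$ in
each such pair of positions, and $0$ elsewhere. Then $\bg\in\bA^\perp\cap\bB'$
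and $-\bg\in N_{\bB'}(\bg)$. So $\bg$ is the new gap vector and $0$ is a best
approximation solution. Since $1\le\norm{\nabla\psi}\le\sqrt2$, we have
$\norm\bg\le2hS$, which proves \ref{l:tr1}.

Let $w_i$ be the component of $R_\bA\bx_i$ that belongs to $\{\psi=0\}$ in
Step~1. We have $|\psi(w_0)|\le hS$ and
$\norm{\bx_i-\bx_0}\le i\norm{F\bx_0}=2\alpha i\,d_\bB(\bx_0)\le2\alpha ihS/\sqrt M$.
Since $\norm{w_i-w_0}\le\sqrt{2M}\norm{\bx_i-\bx_0}$, it follows that
\[
|\psi(w_i)|\le hS+4\alpha ihS.
\]
At the two corresponding components of $R_\bA(\bx_i+2\alpha i\bg)$, the function
$\psi$ therefore takes the values $\psi(w_i)+4\alpha ihS\ge-2hS$ and
$\psi(w_i)-4\alpha ihS\le2hS$. So both components are projected onto the
boundaries of their halfspaces, and
\[
P_{\bB'}R_\bA(\bx_i+2\alpha i\bg)=P_\bB R_\bA\bx_i+\bg.
\]
By \eqref{e:FDR} and induction, the new iterates are $\bx_i+2\alpha i\bg$. The
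shadows are unchanged, and \ref{l:tr2} persists.
\end{proof}

\begin{theorem}[hardness for Spingarn's method]\label{t:Spi}
Fix $\rho\in\left]0,1\right[$. Then problem \eqref{e:P} is $\PSPACE$-hard on
each of the following classes of instances \eqref{e:prod}:
\begin{enumerate}
\item the sets $C_j$ are halfspaces;
\item the sets $C_j$ are hyperplanes or halfspaces, and they have a common point.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\rho$ is rational. Choose a rational $\varepsilon>0$ with
$\rho':=\rho(1+2\varepsilon)+2\varepsilon<1$, and define the constants
\[
L:=\lfloor1/(1-\rho'^2)\rfloor,\qquad r:=2^L+1,\qquad K:=2^r.
\]
We first show that, given $r$ QBFs, one call to an oracle for \eqref{e:P} finds
two of them with the same truth value. For each of the $K$ possible vectors of
truth values, form the QBF asserting that this vector is the right one. Exactly
one of these formulas, with index $k^*$, is true. Apply Lemmas~\ref{l:flow}
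and~\ref{l:transfer} to them. The resulting instance has $D\le1+2\varepsilon$
and $\norm{\bar{\mathbf a}-\be_{k^*}}\le2\varepsilon$. So the oracle returns a
point $\mathbf p$ with $\norm{\mathbf p-\be_{k^*}}\le\rho'$.

The vectors $\be_1,\dots,\be_K$ are orthonormal, and the mean squared distance
from any point to $l$ orthonormal vectors is at least $1-1/l$. Hence at most $L$
indices $k$ satisfy $\norm{\mathbf p-\be_k}\le\rho'$. This leaves at most $L$
candidate vectors of truth values, including the right one. Since $r>2^L$, two
of the $r$ formulas agree in every candidate, and so they have the same truth
value.

The rest is a standard pruning argument (cf.\ \cite{Ogi95}). To decide a QBF in
prenex form, substitute both values for its variables, one quantifier at a
time. Whenever the current level contains $r$ or more formulas, find two with
the same truth value and merge them. This produces a layered graph with fewer
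than $r$ formulas per level. The last level has no variables, and the graph can
be evaluated from the bottom up in polynomial time.
\end{proof}

\begin{corollary}[no variational characterization]\label{c:var}
Fix $\rho\in\left]0,1\right[$. Suppose that there are a polynomial $P$ and a
polynomial-time computable rational-valued function $\Theta$ with the following
property. For every instance $\mathcal I$ of Spingarn's method, every minimizer
of $\Theta(\mathcal I,\cdot)$ over the rational points of length at most
$P(|\mathcal I|)$ lies within $\rho D$ of the limit of the shadows. Then
$\PSPACE=\mathsf P^{\mathsf{NP}}$, and the polynomial hierarchy collapses.
\end{corollary}
\begin{proof}
A minimizer can be found by binary search with an $\mathsf{NP}$ oracle. Now
apply Theorem~\ref{t:Spi}.
\end{proof}

\begin{remark}
If all the sets $C_j$ are hyperplanes, then Spingarn's method selects the
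least-squares solution nearest to the starting point \cite{BM16}.
Corollary~\ref{c:var} shows that for halfspaces no efficiently computable
function can take over the role of the distance, even roughly, unless the
polynomial hierarchy collapses. In contrast, Theorem~\ref{t:easy} applies on the
same product space to the method of parallel projections, and to RAAR with any
fixed rational $\beta\in\left]0,1\right[$. Our lower bounds are worst-case
statements. The hard instances are badly conditioned, as is to be expected,
since an iteration that settles in polynomially many steps can simply be run.
\end{remark}

\end{document}
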